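# What Uniform Convergence Can Explain: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan and Kolter showed that even the tightest uniform convergence bound can be vacuous for a learner that generalizes. We determine how small this bound can be made by choosing the learner.

We first show that, for every learner and distribution, the bound equals an optimal transport cost up to $O(m^{-1/2})$, where $m$ is the sample size. Our main result concerns an arbitrary bounded classification task observed through an unknown, noisy, high-dimensional embedding. We identify exactly which pairs of test error and uniform convergence bound are attainable in the limit. They are the pairs of error and *sensitivity to distribution shift* attainable on the underlying task, for an explicit set of shifts. Principal component analysis followed by distributionally robust training attains the whole frontier. Finally, for inputs of $b$ bits, we show that insisting on a non-vacuous bound multiplies the sample complexity by $\Theta(b)$ in the worst case.

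## 1 Introduction

A generalization bound should tell us why a model that fits its training set also predicts well. Most bounds do so by uniform convergence: on a typical dataset, empirical and test errors agree for all models in some class at once. After Zhang et al. (2017) showed that the class of all networks is too rich, much effort went into shrinking the class to the models that training really produces. Nagarajan and Kolter (2019) took this shrinking as far as it can go, and found learners that generalize although the resulting bound is vacuous. We follow the account in Chapter 9 of Nagarajan's thesis (2021).

These examples do not settle the reach of the method. Each concerns one learner, and in the linear example, deleting the weights on the noise coordinates restores a good bound. The thesis leaves open whether regularization can do the same. It also conjectures that a trained network is a simple model, to which uniform convergence applies, plus harmless noise. This leads to our question:

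> *Over all learning algorithms, how good a guarantee can uniform convergence give, and what property of a model does that guarantee measure?*

### 1.1 Our contributions

1. **A general characterization (Section 3).** The tightest bound is an optimal transport cost. Hence the thesis's method of building a "bad dataset" is complete: whenever the bound is large, such a dataset exists. For any problem on a finite domain, the best guarantee over all learners is within a factor of three of a single Bayes error, up to $O(m^{-1/2})$.

2. **An exact law in high dimensions (Section 4).** For every task in our model, we find the exact trade-off between test error and uniform convergence, with a lower bound for all learners and a learner that matches it. For two Gaussian classes the trade-off has a closed form with three phases.

3. **The worst-case price (Section 5).** A problem with $b$-bit inputs that is learnable from $m_0$ examples can require $\Omega(bm_0)$ examples before any accurate learner has a useful bound. This is tight.

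### 1.2 Related work

The closest work is that of Glasgow, Wei, Wootters and Ma (2023). In two signal-plus-noise models, they find signal strengths below which uniform convergence fails for near-max-margin classifiers. Yang, Bai and Mei (2021) compute the exact gap between uniform convergence over norm balls and the risk of a random-feature interpolator. Bartlett and Long (2021) rule out model-dependent bounds for least-norm interpolation. These results fix the learner or the class, whereas we optimize over both.

Negrea, Dziugaite and Roy (2020) and Zhou, Sutherland and Srebro (2020) recover guarantees by changing the notion of uniform convergence. Shalev-Shwartz et al. (2010) separate learnability from uniform convergence over a whole class, and Alon et al. (2021) give learnable problems on which every learner's range has infinite VC dimension. In those two works, the class does not adapt to the distribution.

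Feldman, Kornowski and Lyu (2025) prove memorization lower bounds for Gaussian clusters, and we borrow their variance-preserving normalization. Memorization alone does not preclude uniform convergence, as threshold functions show (Livni and Moran, 2020). Studying suprema through couplings goes back to Fernique (1976) and was recently applied to generalization by Liu (2025). Robust training over transport balls is also well established (Mohajerin Esfahani and Kuhn, 2018). Here the ball is derived from the definition of uniform convergence.

## 2 The tightest uniform convergence bound

Inputs lie in a standard Borel space $\mathcal X$ and labels in $\{\pm1\}$. A predictor is a map $h:\mathcal X\to[-1,1]$, with loss $(1-yh(x))/2$. This covers the 0-1 error, the error of a stochastic classifier, and the symmetric ramp loss of a real-valued one. We write $L_D(h)$ for the test loss and $\hat L_S(h)$ for the average loss on a dataset $S$ of size $m$.

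A learner $\mathcal A$ is any Borel map $(S,x)\mapsto h_S(x)$. As in the thesis, its random seed is fixed. Let

$$\mathrm{err}(\mathcal A,D)=\mathbb E_{S\sim D^m}L_D(h_S),\qquad c(S,S')=\big|\hat L_{S'}(h_S)-L_D(h_S)\big|.$$

Throughout, fix $\delta\in(0,1/2]$ and put $\xi=\sqrt{\ln(1/\delta)/(2m)}$.

**Definition 1.** With infima over all sets $\mathcal S$ of datasets such that $D^m(\mathcal S)\ge1-\delta$, let

$$\epsilon_{\text{unif-alg}}=\inf_{\mathcal S}\sup_{S,S'\in\mathcal S}c(S,S'),\qquad \mathrm{uc}(\mathcal A,D)=\inf_{\mathcal S}\ \mathbb E_{S\sim D^m}\sup_{S'\in\mathcal S}c(S,S').$$

The first quantity is the tightest algorithm-dependent, distribution-dependent bound of Nagarajan and Kolter. The second is the average of their hypothesis-dependent refinement. To interpret it, suppose that with probability $1-\delta$ over $S'$, we have $|\hat L_{S'}(h)-L_D(h)|\le B(h)$ for all $h$. Then $\mathbb E B(h_S)\ge\mathrm{uc}$, even if $B$ was designed with full knowledge of $\mathcal A$ and $D$.

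Since $\mathrm{uc}\le\epsilon_{\text{unif-alg}}+\delta$, our lower bounds transfer to both quantities. The suprema above are universally measurable. Averages of $\mathrm{uc}$ over a random distribution may be read as outer expectations.

## 3 Uniform convergence as optimal transport

Call $(S,S')$ a *coupled pair* for $D$ if each dataset has law $D^m$. Their dependence is arbitrary. We call $S'$ the *ghost sample*, and define

$$T(\mathcal A,D)=\sup_{\text{coupled pairs}}\mathbb E\,c(S,S').$$

**Theorem 1.** *For every learner and distribution,* $\ T-\min(\delta,\xi)\le\mathrm{uc}\le T+\xi$.

*Proof.* Fix a coupled pair and an admissible $\mathcal S$. Since $c\le1$ and $\Pr[S'\notin\mathcal S]\le\delta$, we get $T\le\mathrm{uc}+\delta$.

Marton's inequality (1986) couples a product measure $\mu$ on $m$ coordinates with any $\nu$ at expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(\nu\|\mu)/2}$. Apply it with $\nu=D^m(\cdot\mid\mathcal S)$. It gives $S''\in\mathcal S$ that differs from $S'$ in at most $m\xi$ examples on average. Changing one ghost example changes $c$ by at most $1/m$, so $T\le\mathrm{uc}+\xi$.

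For the other direction we use Kantorovich duality for bounded Borel costs (Kellerer, 1984). For every $\eta>0$ there are integrable $f,g$ with

$$c(S,S')\le f(S)+g(S')\ \text{ for all }S,S',\qquad \mathbb Ef+\mathbb Eg\le T+\eta.$$

Both properties survive replacing $g(S')$ by $\sup_S[c(S,S')-f(S)]$. This new function changes by at most $1/m$ when one example changes. By McDiarmid's inequality, $\mathcal S=\{g\le\mathbb Eg+\xi\}$ has probability at least $1-\delta$. For $S'\in\mathcal S$ we have $c(S,S')\le f(S)+\mathbb Eg+\xi$. Averaging over $S$ gives $\mathrm{uc}\le T+\eta+\xi$. ∎

We can now optimize over learners. An *attack* on a family $\mathcal P$ of distributions draws $D$ from a finitely supported prior on $\mathcal P$, then a coupled pair for $D$, and then a uniformly random example $(x',y')$ of $S'$. Let $\Gamma_m(\mathcal P)$ be the supremum, over attacks, of the Bayes error of predicting $y'$ from $(S,x')$.

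**Theorem 2.** *For every family $\mathcal P$ on a finite domain,*

$$\Gamma_m(\mathcal P)-\min(\delta,\xi)\ \le\ \inf_{\mathcal A}\sup_{D\in\mathcal P}\big[\mathrm{err}(\mathcal A,D)+\mathrm{uc}(\mathcal A,D)\big]\ \le\ 3\Gamma_m(\mathcal P)+\xi.$$

Thus, learning with uniform convergence amounts to learning against a test set that has the right distribution but depends adversarially on the training set.

*Proof.* Let $\mathrm{gh}(\mathcal A,D)$ be the supremum of $\mathbb E\hat L_{S'}(h_S)$ over coupled pairs. Learners form a compact convex cube. Attacks induce a convex set of laws of $(S,x',y')$, and the expected loss is affine in each argument. The minimax theorem gives

$$\min_{\mathcal A}\sup_{D\in\mathcal P}\mathrm{gh}(\mathcal A,D)=\Gamma_m(\mathcal P).$$

The independent coupling shows that $\mathrm{err}\le\mathrm{gh}$. Losses are nonnegative, so $T\le\mathrm{gh}+\mathrm{err}$. Hence $\mathrm{gh}\le\mathrm{err}+T\le3\,\mathrm{gh}$, and Theorem 1 finishes the proof. ∎

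## 4 An exact law in high dimensions

### 4.1 The model

A *latent task* is any distribution $P$ of $(s,y)\in\mathbb R^k\times\{\pm1\}$ with $\|s\|\le1$ and $\Sigma=\mathbb E\,ss^\top$ invertible. Its decision boundary may be arbitrarily complicated, and its labels may be noisy.

Fix $\alpha>0$, take $m\ge4\alpha$, and set $\tau=\sqrt{\alpha/m}$. Let $G\in\mathbb R^{N\times k}$ have independent standard Gaussian entries. An input with latent $s$ is

$$x=\tau Gs+\sqrt{1-\tau^2\|s\|^2}\;z,\qquad z\sim\mathcal N(0,I_N).\tag{1}$$

Let $D_G$ be the law of $(x,y)$ given $G$. The learner may know everything except $G$. The bound may also depend on $G$.

Up to a factor $1+o(1)$, $\alpha$ is $m$ times the ratio of signal energy to noise energy for a unit latent. It is the parameter $\kappa$ of Glasgow et al. The linear example in the thesis has the scaling of the case $s=y$, $\alpha=1/8$.

A pair $(e,u)$ is *attainable* if there are learners $\mathcal A_m$ with

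$$\limsup_{m\to\infty}\mathbb E_G\,\mathrm{err}(\mathcal A_m,D_G)\le e,\qquad\limsup_{m\to\infty}\mathbb E_G\,\mathrm{uc}(\mathcal A_m,D_G)\le u.$$

### 4.2 Main result

**Definition 2.** Let $\mathcal B(P)$ be the set of laws of $(s+\Delta,y)$, where $(s,y)\sim P$ and $\Delta$ is any jointly distributed vector with

$$\mathbb E\,\Delta\Delta^\top\preceq\alpha^{-2}\,\Sigma^{-1}.$$

The *sensitivity* of $\phi:\mathbb R^k\to[-1,1]$ is

$$\mathrm{Sens}_P(\phi)=\sup_{Q\in\mathcal B(P)}|L_Q(\phi)-L_P(\phi)|.$$

**Theorem 3.** *Fix any latent task and any $\alpha>0$, and let $N/m\to\infty$. The set of attainable pairs is the closure of*

$$\big\{(e,u):\ e\ge L_P(\phi)\text{ and }u\ge\mathrm{Sens}_P(\phi)\text{ for some Lipschitz }\phi:\mathbb R^k\to[-1,1]\big\}.$$

Lipschitz functions are dense in $L^1$, so the Bayes error of $P$ is attainable as a test error for every $\alpha>0$. A small uniform convergence bound asks for more, namely robustness to latent shifts of size about $1/\alpha$. No learner avoids this requirement, and the optimal learner needs nothing else.

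**Corollary 1 (two Gaussians).** *Let $k=1$ and let $s=y$ be uniform on $\{\pm1\}$. For $e\in[0,1/2]$, the least attainable $u$ is $(1-2e)\psi(\alpha)$, where*

$$\psi(\alpha)=\begin{cases}1&\alpha\le\frac12,\\[2pt] \dfrac13+\dfrac1{6\alpha^2}&\frac12\le\alpha\le1,\\[6pt] \dfrac1{2\alpha^2}&\alpha\ge1.\end{cases}$$

The frontier is a straight line. In this task, no regularizer trades accuracy for a smaller bound more efficiently than shrinking the optimal predictions towards zero.

**Corollary 2 (weak features).** *Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $1/\alpha$. For every attainable pair, $e+u$ is at least the Bayes error of predicting $y$ from $\Pi s$.*

A learner can therefore use the remaining directions, but the sum of its error and its bound cannot improve on what the strong directions allow.

**Proof outline.** A learner can locate a new input only through its correlations with the training inputs. By correlating the noise in the ghost sample with the noise in the training set, we can alter these correlations while preserving the law of each dataset. Lemma 1 shows that each ghost point then looks exactly like a fresh point with a shifted latent. Lemma 2 deduces that every shift in $\mathcal B(P)$ can be simulated. Lemmas 3 and 4 give a learner against which typical datasets can simulate no other shifts.

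Matrix norms below are operator norms.

### 4.3 The lower bound

Fix latents $s_1,\dots,s_m$ and $s'_1,\dots,s'_m$ in the unit ball, and shifts $\Delta_j$ with $\tau\|s'_j+\Delta_j\|\le1$. Stack them as the rows of $M,M',E\in\mathbb R^{m\times k}$.

**Lemma 1.** *If $\tau^2\|ME^\top\|\le1-\tau^2$, there is a joint law of $G$ and input matrices $X,X'\in\mathbb R^{m\times N}$ with the following properties.*

1. *Given $G$, the rows of $X$ are independent inputs with latents $s_i$. Likewise, the rows of $X'$ are independent inputs with latents $s_j'$.*
2. *After averaging over $G$, each pair $(X,x'_j)$ has the law of $(X,x)$, where $x$ is a fresh input with latent $s_j'+\Delta_j$ and the same $G$.*

*Proof.* Let $\Lambda,\Lambda'$ be the diagonal matrices of noise scales in (1), and put

$$C=\tau^2\Lambda^{-1}ME^\top\Lambda'^{-1}.$$

The hypothesis gives $\|C\|\le1$. So we may draw centered Gaussian matrices $Z,Z'$, independently of $G$, whose $N$ pairs of corresponding columns are independent with covariance $\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}$. Set

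$$X=\tau MG^\top+\Lambda Z,\qquad X'=\tau M'G^\top+\Lambda'Z'.$$

The first property is immediate. For the second, both laws are centered Gaussian with $N$ independent, identically distributed coordinates, and they agree on $X$. In any one coordinate, $x'_j$ has variance $1$, and its covariance with $x_i$ is

$$\tau^2\langle s_i,s_j'\rangle+(\Lambda C\Lambda')_{ij}=\tau^2\langle s_i,s_j'+\Delta_j\rangle.$$

The fresh input has the same variance and covariances. ∎

**Lemma 2.** *For any learners $\mathcal A_m$ and any dimensions $N=N(m)$, there are Lipschitz functions $\phi_m:\mathbb R^k\to[-1,1]$ with*

$$\mathbb E_G\,\mathrm{err}(\mathcal A_m,D_G)=L_P(\phi_m),\qquad\mathbb E_G\,\mathrm{uc}(\mathcal A_m,D_G)\ge\mathrm{Sens}_P(\phi_m)-o(1).$$

*Proof.* For $\|s\|\le1/(2\tau)$, let $\phi_m(s)=\mathbb E\,h_S(x)$. The expectation is over $G$, the training set, and a fresh input $x$ with latent $s$. The first identity follows.

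On this ball the noise variance is at least $3/4$. By Pinsker's inequality, the law of $x$ given $G$ is Lipschitz in $s$ in total variation, with constant $O(\|G\|+\sqrt N)$. Hence $\phi_m$ is Lipschitz. Extend it to $\mathbb R^k$ by composing with the projection onto the ball.

Fix $\eta\in(0,1)$ and put $\rho^2=\mathrm{tr}(\Sigma^{-1})/(\alpha^2\eta)$. Take any $Q\in\mathcal B(P)$, generated by a triple $(s',y',\Delta)$. Reset $\Delta$ to zero when $\|\Delta\|>\rho$, and also independently with probability $\eta$. By Markov's inequality, the resulting law $Q'$ is within $2\eta$ of $Q$ in total variation. Moreover,

$$\|\Delta\|\le\rho,\qquad\mathbb E\,\Delta\Delta^\top\preceq(1-\eta)\alpha^{-2}\Sigma^{-1}.$$

Draw $m$ training pairs from $P$ and, independently, $m$ copies of the modified triple. All entries are bounded. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $Q$,

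$$\tfrac1mM^\top M\preceq(1+\tfrac\eta2)\Sigma,\qquad\tfrac1mE^\top E\preceq(1-\tfrac\eta2)\alpha^{-2}\Sigma^{-1}.$$

On this event, $\tau^4\|ME^\top\|^2\le1-\eta^2/4$. For large $m$ this is at most $(1-\tau^2)^2$, and also $1+\rho\le1/(2\tau)$. Generate the inputs by Lemma 1 on this event, and with independent noise otherwise. Given $G$, the result is a coupled pair for $D_G$.

Condition on all latents, labels and shifts. On the event, Lemma 1 says that the expected loss on ghost point $j$ equals that on a fresh point with latent $s_j'+\Delta_j$ and label $y_j'$. The latter loss has unconditional mean $L_{Q'}(\phi_m)$. Therefore

$$\mathbb E\hat L_{S'}(h_S)=L_{Q'}(\phi_m)+o(1).$$

Theorem 1 and Jensen's inequality now give

$$\mathbb E_G\,\mathrm{uc}\ge|L_Q(\phi_m)-L_P(\phi_m)|-2\eta-o(1),$$

uniformly in $Q$. Take the supremum over $Q$, and then let $\eta$ tend to zero. ∎

### 4.4 The optimal learner

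Let $W_2$ be the quadratic Wasserstein distance on $\mathbb R^k\times\{\pm1\}\subset\mathbb R^{k+1}$. We first check that sensitivity is stable under small changes of the task.

**Lemma 3.** *Let $P,P'$ have finite second moments, with $\Sigma=\mathbb E_P\,ss^\top$ invertible and $W_2(P,P')\le\eta$. Let $(s',y')\sim P'$ and $\mathbb E\,\Delta\Delta^\top\preceq(1+\eta)\alpha^{-2}\Sigma^{-1}$, and let $Q'$ be the law of $(s'+\Delta,y')$. Then some $Q\in\mathcal B(P)$ satisfies*

$$|L_{Q'}(\phi)-L_Q(\phi)|\le(\beta+2)\eta$$

*for all $\beta$-Lipschitz $\phi:\mathbb R^k\to[-1,1]$.*

*Proof.* Couple $(s',y')$ optimally with $(s,y)\sim P$, keeping $\Delta$. Replacing $(s',y')$ by $(s,y)$ changes the expected loss by at most $(\beta+1)\eta/2$. Then reset $\Delta$ to zero independently with probability $\eta/(1+\eta)$. ∎

If $W_2(P',P)=o(1)$, the second-moment matrices of $P'$ and $P$ differ by $o(1)$. Applying Lemma 3 in both directions gives, uniformly over $\beta$-Lipschitz $\phi$,

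$$L_{P'}(\phi)=L_P(\phi)+o(1),\qquad\mathrm{Sens}_{P'}(\phi)=\mathrm{Sens}_P(\phi)+o(1).\tag{2}$$

The learner receives $k$, $\alpha$, a Lipschitz constant $\beta$ and a target $(e,u)$. It does not need to know $P$. Write $\bar X=X/\sqrt N$ for the normalized matrix of training inputs.

1. **Extract principal components.** Choose $R\in\mathbb R^{m\times k}$ to minimize $\|\alpha RR^\top+I-\bar X\bar X^\top\|$. Let $\hat P$ be the empirical law of the rows of $\sqrt mR$, paired with the training labels.
2. **Train robustly.** Among $\beta$-Lipschitz functions into $[-1,1]$, choose $\hat\phi$ to minimize $\max\{L_{\hat P}(\phi)-e,\ \mathrm{Sens}_{\hat P}(\phi)-u\}$.
3. **Predict.** Put $F=\alpha^{-1}\bar X^\top R(R^\top R)^{-1}$ and $\hat s(x)=\sqrt{m/N}\,F^\top x$. Output $h_S(x)=\hat\phi(\hat s(x))$.

It suffices to minimize to within $1/m$ over countable dense sets, which makes the learner measurable. If $R^\top R$ is singular, the learner outputs zero.

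**Lemma 4.** *Let $N/m\to\infty$. If some $\beta$-Lipschitz $\phi$ has $L_P(\phi)\le e$ and $\mathrm{Sens}_P(\phi)\le u$, then this learner attains $(e,u)$.*

*Proof.* **Typical datasets.** Write $\bar G=G/\sqrt N$, $\bar Z=Z/\sqrt N$ and $\bar M=M/\sqrt m$, so that

$$\bar X=\sqrt\alpha\,\bar M\bar G^\top+\Lambda\bar Z,\qquad\Lambda=I+o(1).\tag{3}$$

Call $G$ *good* if $\|\bar G^\top\bar G-I\|\le\eta_m$. Call a dataset *typical* for $G$ if it has a representation (3), with latents in the unit ball, such that

$$\|\bar Z\bar Z^\top-I\|\le\eta_m,\qquad\|\bar Z\bar G\|\le\eta_m,\qquad W_2(P_M,P)\le\eta_m.$$

Here $P_M$ is the empirical law of its latents and labels.

For a random dataset and good $G$, the first two quantities are $O(\sqrt{m/N})$ in probability, by the standard bounds on singular values of Gaussian matrices. The third tends to zero in probability. So we can let $\eta_m\to0$ slowly enough that $G$ is good with probability $1-o(1)$, and typical datasets have probability $1-o(1)$ uniformly over good $G$.

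All estimates below are uniform over good $G$ and typical datasets. Note that typicality gives $\bar M^\top\bar M=\Sigma+o(1)$.

**Recovering the training latents.** Expanding (3) gives $\bar X\bar X^\top=\alpha\bar M\bar M^\top+I+o(1)$. Hence $RR^\top=\bar M\bar M^\top+o(1)$. The $k\times k$ matrix $B=R^\top\bar M\Sigma^{-1}$ then satisfies

$$RB=\bar M+o(1),\qquad B^\top B=I+o(1).$$

By the polar decomposition, $RO=\bar M+o(1)$ for some orthogonal $O$. Rotating $R$ and $\hat\phi$ together changes neither the objectives nor $h_S$, so we may assume $O=I$. Since $k$ is fixed, the estimate also holds in Frobenius norm, and thus $W_2(\hat P,P)=o(1)$. By (2),

$$L_P(\hat\phi)\le e+o(1),\qquad\mathrm{Sens}_P(\hat\phi)\le u+o(1).\tag{4}$$

Substituting (3) into the definition of $F$ gives

$$F=\alpha^{-1/2}\bar G+\alpha^{-1}\bar Z^\top\bar M\Sigma^{-1}+o(1).\tag{5}$$

**Test error.** For a fresh input with latent $s$, the vector $\hat s(x)$ equals $\sqrt\alpha F^\top\bar Gs$ plus noise of mean square $O(m/N)$. By (5), $\sqrt\alpha F^\top\bar G=I+o(1)$. Therefore

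$$L_{D_G}(h_S)=L_P(\hat\phi)+o(1).\tag{6}$$

**Error on any typical dataset.** Let $S'$ be typical, with primed notation for its representation. It may depend on $S$ in any way. The matrix with rows $\hat s(x_j')/\sqrt m$ is

$$\bar X'F=\bar M'+\alpha^{-1}\bar Z'\bar Z^\top\bar M\Sigma^{-1}+o(1).$$

Since $\|\bar Z'\bar Z^\top\|\le1+o(1)$, the shifts $\Delta_j=\hat s(x_j')-s_j'$ satisfy

$$\frac1m\sum_j\Delta_j\Delta_j^\top\preceq(1+o(1))\,\alpha^{-2}\Sigma^{-1}.$$

Lemma 3, applied to the empirical law of $(s_j',y_j',\Delta_j)$, gives $\hat L_{S'}(h_S)=L_Q(\hat\phi)+o(1)$ for some $Q\in\mathcal B(P)$.

Together with (4) and (6), this shows that $L_{D_G}(h_S)\le e+o(1)$ and $c(S,S')\le u+o(1)$ for all typical $S,S'$. Take $\mathcal S$ to be the typical set. Atypical training sets and bad $G$ contribute $o(1)$ to the expectations. The same choice of $\mathcal S$ also gives $\epsilon_{\text{unif-alg}}\le u+o(1)$ for good $G$. ∎

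### 4.5 Proofs of Theorem 3 and its corollaries

*Proof of Theorem 3.* Lemma 2 places every attainable pair in the stated closure. Lemma 4 attains every pair in the stated set. The attainable set is closed, by a diagonal argument. ∎

*Proof of Corollary 1.* Independently of the label, move $s$ to $0$ with probability $p$ and to $-s$ with probability $q$. This shift is allowed when $p+q\le1$ and $p+4q\le\alpha^{-2}$. It raises the loss of any $\phi$ by $(p/2+q)(1-2L_P(\phi))$. The maximum of $p/2+q$ under these constraints is $\psi(\alpha)$, which proves the lower bound.

For the upper bound, let $\phi_1,\phi_2$ be odd functions equal to $1$ on $[1,\infty)$, with

$$\phi_1(t)=2t-t^2,\qquad\phi_2(t)=(2t+t^2)/3\qquad\text{on }[0,1].$$

Both have zero error. Checking the four intervals cut out by $-1,0,1$ shows that, for all real $t$,

$$1-\phi_1(t)\le(1-t)^2,\qquad1-\phi_2(t)\le\tfrac23+\tfrac13(1-t)^2.$$

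Put $t=1+y\Delta$ and take expectations. The sensitivities are at most $1/(2\alpha^2)$ and $1/3+1/(6\alpha^2)$ respectively, and no sensitivity exceeds $1$. Multiplying either function by $1-2e$ gives error $e$ and scales its sensitivity by $1-2e$. ∎

*Proof of Corollary 2.* The shift $\Delta=-(I-\Pi)s$ is allowed, because every eigenvalue $\lambda\le1/\alpha$ satisfies $\lambda\le\alpha^{-2}\lambda^{-1}$. For the resulting law $Q$ of $(\Pi s,y)$, every $\phi$ has $L_P(\phi)+\mathrm{Sens}_P(\phi)\ge L_Q(\phi)$. ∎

## 5 The worst-case price of uniform convergence

There is a crude way to obtain uniform convergence for any learner: train on a small part of the data, and count the possible outputs. We show that, in the worst case, no method improves on this by more than a constant factor.

**Theorem 4.**

*(a) Suppose $|\mathcal X|\le2^b$, and some learner has error at most $\varepsilon$ on every $D\in\mathcal P$ from $m_0$ examples. For every $m\ge m_0$, some learner has error at most $\varepsilon$ and*

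$$\mathrm{uc}\le\sqrt{\frac{(b+1)m_0\ln2+\ln(2/\delta)}{2m}}\qquad\text{on every }D\in\mathcal P.$$

*(b) For all integers $n,K\ge1$, there is a family $\mathcal P$ with deterministic labels on a domain of size $K4^n$ with the following properties. One learner has error at most $\frac12\exp(-m/(4K))$ for all $m$ and all $D\in\mathcal P$. Yet for $m\le Kn/32$, every learner has*

$$\mathrm{err}+\mathrm{uc}\ge\tfrac12-5\cdot2^{-n/5}-\delta\qquad\text{on some }D\in\mathcal P.$$

For example, take $n\ge50$ and $K\le2^n$, so that inputs have $b\le3n$ bits. Then $m_0=16K$ examples give error below $0.01$. But for all $m\le bm_0/1536$, no learner can guarantee $\mathrm{err}+\mathrm{uc}<0.49-\delta$.

*Proof.* For (a), run the learner on the first $m_0$ examples. It has at most $2^{(b+1)m_0}$ outputs, so Hoeffding's inequality and a union bound apply. We turn to (b).

**The problem.** Equip $\mathbb F_2^{2n}$ with its standard symplectic form. A subspace $V$ is *Lagrangian* if $V=V^\perp$, in which case it has dimension $n$. A distribution in $\mathcal P$ is specified by Lagrangian subspaces $V_1,\dots,V_K$. Draw a block $a\in[K]$ and a label independently and uniformly. The input is $(a,v)$, where $v$ is uniform on $V_a$ for a positive label and uniform on its complement for a negative label.

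**The learner.** Predict $+1$ exactly when $v$ is orthogonal to all positive training vectors in its block. This is correct on every positive input. Each training example exposes a given negative input with probability $1/(4K)$. The error is therefore $\frac12(1-1/(4K))^m$.

**The attack.** By Theorem 2, it remains to show that $\Gamma_m\ge\frac12-5\cdot2^{-n/5}$. Draw the $V_a$ independently and uniformly. Draw the blocks and labels of $S$ and $S'$ independently. Call a block *light* if it receives at most $n/4$ points from each dataset. We generate vectors independently across blocks, using the independent coupling in blocks that are not light.

In a light block with subspace $V$, first generate *ideal* vectors as follows.

- Positive vectors of both datasets are independent and uniform on $V$. Let $U$ be the span of the positive training vectors.
- Negative training vectors are independent and uniform on $\mathbb F_2^{2n}$.
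- Given $U$, negative ghost vectors are independent and uniform on $U^\perp$.

Suppose there are $p$ positive training vectors and $q$ negative ghost vectors. Fix $V$ and any tuple $w=(w_1,\dots,w_q)$. The subspace $V\cap w^\perp$ has codimension at most $q$ in $V$. So the training positives all lie in it with probability at least $2^{-pq}$. Given this, they are linearly independent with probability at least $1-2^{p+q-n}$. Consequently,

$$\Pr[\text{ghost negatives}=w\mid V]\ge2^{-pq}(1-2^{p+q-n})\,2^{-q(2n-p)}\ge(1-2^{-n/2})\,2^{-2nq}.$$

The ghost negatives are thus within $2^{-n/2}$ of independent uniform vectors in total variation. Allowing negatives to fall in $V$ costs a further $(n/4)2^{-n}$ for each dataset. Using maximal couplings given $V$, we can correct both datasets to their exact laws, altering the block with probability at most $2\cdot2^{-n/2}$. This defines a coupled pair.

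**Ghost labels are unpredictable.** Fix a ghost point in a light block. Condition on all blocks and all labels other than its own, and consider the ideal vectors in its block. The law of the training vectors does not depend on its label, and the other blocks are independent of this one.

Given the training vectors, $V$ is uniform among the Lagrangian subspaces containing $U$. These correspond to the Lagrangian subspaces of the symplectic space $U^\perp/U$, whose isometry group is transitive on nonzero vectors. So a positive ghost vector lies in $U$ with probability at most $2^{p-n}$, and is otherwise uniform on $U^\perp\setminus U$. The same is true of a negative ghost vector.

The two laws therefore differ by at most $2^{-3n/4}$ in total variation. After accounting for the correction, every predictor has expected loss at least $\frac12-3\cdot2^{-n/2}$ on this point.

Finally, each of the two counts in a ghost point's block is stochastically dominated by $1+J$, where $J\sim\mathrm{Bin}(m,1/K)$. Since $m\le Kn/32$,

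$$\Pr[1+J>n/4]\le2^{1-n/4}\,\mathbb E\,2^J\le2^{1-n/4}\exp(n/32)\le2\cdot2^{-n/5}.$$

The block is thus light with probability at least $1-4\cdot2^{-n/5}$. It follows that

$$\Gamma_m\ge\tfrac12-2\cdot2^{-n/5}-3\cdot2^{-n/2}\ge\tfrac12-5\cdot2^{-n/5}.\qquad∎$$

## 6 Further remarks

### 6.1 Modified models and PAC-Bayes

Training followed by compression, pruning or distillation is again a learner, so our lower bounds apply to it. This limits the "simple model plus noise" conjecture. A simple component may exist, but any procedure that extracts it from the training data remains subject to Theorems 3 and 4.

The same holds for stochastic models. Let $\nu_S$ be a posterior over predictors, with mean $h_S$, and let $\nu_0$ be a prior that may depend on $D$. For fixed $h$ and $\lambda>0$, Hoeffding's lemma gives

$$\mathbb E_{S'}\exp\big(\lambda|\hat L_{S'}(h)-L_D(h)|\big)\le2\exp\big(\lambda^2/(8m)\big).$$

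Apply the Donsker–Varadhan inequality for each value of a coupled pair, average, and optimize $\lambda$. This yields

$$T\le\sqrt{\frac{\mathbb E\,\mathrm{KL}(\nu_S\|\nu_0)+\ln2}{2m}}.$$

All our lower bounds go through $T$. They therefore also bound this PAC-Bayesian complexity term from below, even for the best distribution-dependent prior.

### 6.2 Deterministic classifiers

Theorem 1, Theorem 4 and all our lower bounds apply unchanged to $\{\pm1\}$-valued predictors. The optimal learner in Theorem 3 outputs values in $[-1,1]$. Taking signs at most doubles the loss on each example. So, for deterministic classifiers, Theorem 2 holds with $6$ in place of $3$, and $(0,2u)$ is attainable whenever $(0,u)$ is attainable in Theorem 3. We do not determine the exact frontier under this restriction, nor when $N/m$ stays bounded.

### 6.3 What is not ruled out

Our results concern the two-sided notion in Definition 1. They do not rule out one-sided bounds, bounds that depend on the sample other than through the hypothesis, or surrogate predictors defined using $D$.

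They also leave room for algorithmic stability. In the two-Gaussian task, consider

$$h_S(x)=\frac1m\sum_iy_i\,\mathrm{sign}\langle x_i,x\rangle.$$

Replacing one training example changes its loss by at most $1/m$ at every point. After averaging over $G$, each $y_iy\langle x_i,x\rangle$ has mean $N\tau^2$ and variance at most $2N$. By Chebyshev's inequality, the error tends to zero when $N/m^2\to\infty$. Stability thus gives a vanishing guarantee at every fixed $\alpha$, while Corollary 1 shows that uniform convergence gives one for no learner.

## 7 Conclusion

The tightest uniform convergence bound measures how a learner responds to a test set that has the correct distribution but depends on the training set. In our high-dimensional model, such dependence can simulate an explicit set of distribution shifts, and against the best learner it can simulate no others. This identifies why accurate models can have poor bounds there: the bound also demands robustness, which can require far more data than accuracy. The main open question is whether a comparable set of shifts can be identified for natural data and learned representations.
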